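# Flux identification for local $L^1$-contraction semigroups: an axiomatic characterization of scalar conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flux identification starts from the premise that the observed process obeys a scalar conservation law. We derive this premise from qualitative properties of the process, without assuming any equation.

We consider a continuous semigroup of $L^1$-contractions on the bounded periodic functions on $\mathbb R^d$. We assume that it commutes with translations, leaves constants at rest, and is local, in the sense that data beyond a fixed distance have an influence $o(t)$ as $t\to0$. We prove that it has a continuous flux $f$, given by an explicit short-time formula, and that its hyperbolic rescalings converge to the entropy semigroup of $\partial_tu+\operatorname{div}f(u)=0$. Consequently, the entropy semigroups with continuous flux are exactly the members of this class that are invariant under $(t,x)\mapsto(2t,2x)$. Both statements fail if $o(t)$ is replaced by $O(t)$.

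We also prove that a continuous contraction semigroup on the torus which agrees with an entropy semigroup on functions of one coordinate agrees with it on all data.

**Keywords:** Flux identification; Scalar conservation laws; Contraction semigroups; Axiomatic characterization; Hyperbolic limit.

## 1 Introduction

Recovering the flux of a conservation law from measurements is a classical inverse problem, with applications ranging from chromatography to traffic flow. In the scalar case the model is

$$\partial_tu+\operatorname{div}f(u)=0,\qquad u(0,x)=u^0(x),\qquad x\in\mathbb R^d, \tag{1.1}$$

and a common procedure is to fit $f$ to an observed profile by minimizing

$$J(f)=\frac12\int|u(T,x)-u^{\rm obs}(x)|^2\,dx. \tag{1.2}$$

In one dimension this problem was studied by James and Sepúlveda [14] and by Castro and Zuazua [7]. The latter proved the convergence of discrete minimizers and designed a descent method adapted to shocks. Reconstructions from specially chosen initial data are given in [13], [15].

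These works take for granted that the measured process has the form (1.1). We address the prior question: *which evolutions have a flux?*

We regard the process as a semigroup $S_t$ acting on bounded periodic functions. We assume that it contracts the $L^1$ distance, commutes with translations, keeps constants at rest and is local. We show that it then has a continuous flux $f$, and that at large scales it converges to the entropy solution of (1.1). If it is invariant under hyperbolic dilation, it coincides with that solution. Thus the equation, the continuity of its flux and the entropy condition are all consequences of the hypotheses.

Three lines of earlier work are close to this one.

The first characterizes the entropy semigroup when the equation is known. Quinn [20] related $L^1$-contraction to the admissibility of shocks. Bressan [5] showed that, in one dimension, a Lipschitz semigroup is determined by its action on piecewise constant data. Cardaliaguet [6] classified the contractive scale-invariant semigroups that solve given conservation laws on both sides of a junction, in terms of the germs of [2].

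The second proves hyperbolic limits for specific order-preserving dynamics, such as viscous equations [16], monotone schemes [9], nonlocal models [11] and attractive particle systems [21]. There the microscopic current is part of the model.

The third is the axiomatic theory of viscosity solutions, developed by Lions [17], by Alvarez, Guichard, Lions and Morel [1] and by Biton [4]. See [8] for scaling limits in the same spirit. Our results are an $L^1$ counterpart of that theory. To our knowledge, no such counterpart was available.

The method of [1], [4] does not apply here. It computes a generator on smooth functions, with the help of a regularity axiom. When $f$ is merely continuous, $\operatorname{div}f(u)$ need not be a measure even for smooth $u$. In our two main theorems we assume no such regularity, no finite speed of propagation and no bound on the rate at which mass moves.

Two arguments replace the generator. In one dimension, we trap the unknown current of a solution between the currents at the two flanks of a small periodic wave, which we call a gate. In several dimensions, we compare one solution with $d$ plane waves at once, through the integral of the minimum of these $d+1$ functions.

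Section 2 contains the hypotheses and the main results. In section 3 we construct the flux. Section 4 passes from one to several dimensions, section 5 proves the hyperbolic limit, and section 6 deduces the characterizations. Conclusions are drawn in section 7. The Appendix contains an elementary lemma on functions of bounded variation.

## 2 Hypotheses and main results

Let $X$ be the space of real functions $u\in L^\infty(\mathbb R^d)$ that are $L\mathbb Z^d$-periodic for some integer $L\ge1$, which may depend on $u$. We write $\langle u\rangle$ for the mean value and $\|u\|=\langle|u|\rangle$. The functions of period one form $L^\infty(\mathbb T^d)$.

By a *semigroup* on $X$, or on $L^\infty(\mathbb T^d)$, we mean a family of maps $S_t$, $t\geq0$, of that space into itself such that $S_0=I$, $S_{t+s}=S_tS_s$, and $\|S_tu-u\|\to0$ as $t\to0$ for every $u$.

Fix a range $\ell\ge0$. We say that a property holds *near* a compact set $C$ if it holds a.e. in $\{x:\operatorname{dist}(x,C)<\ell'\}$ for some $\ell'>\ell$. We introduce the following hypotheses.

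**(H1)** $\|S_tu-S_tv\|\le\|u-v\|$.

**(H2)** $S_t(u(\cdot+y))=(S_tu)(\cdot+y)$ for all $y\in\mathbb R^d$.

**(H3)** If $u=v$ near a compact set $C$, then $\int_C|S_tu-S_tv|\,dx=o(t)$ as $t\to0$.

**(H4)** $S_tk=k$ for every constant $k$.

No uniformity in $u$, $v$ or $C$ is required in (H3). For $\ell=0$, it is modelled on the condition that distinguishes diffusions from jump processes [12].

For integers $n\ge1$, the hyperbolic rescalings of $S$ are

$$\big(S^{(n)}_tu\big)(x)=\big[S_{nt}\big(u(\cdot/n)\big)\big](nx). \tag{2.1}$$

We use the following known facts ([16], and [3], [19] for non-Lipschitz fluxes). If $f\in C(\mathbb R;\mathbb R^d)$ and $u^0\in X$, then (1.1) has a unique bounded periodic entropy solution $K^f_tu^0$ in $C([0,\infty);L^1_{loc})$. Any two such solutions satisfy

$$\partial_t|u-v|+\operatorname{div}\big[\operatorname{sgn}(u-v)(f(u)-f(v))\big]\le0. \tag{2.2}$$

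If $f$ is locally Lipschitz, $K^f$ is defined on $L^\infty(\mathbb R^d)$ and has finite speed of propagation.

**Theorem 2.1** *Let $S$ be a semigroup on $X$ satisfying (H1)–(H4) for some $\ell\geq0$. There is a continuous function $f:\mathbb R\to\mathbb R^d$, unique up to an additive constant, with the following properties.*

1. *Let $w\in X$ depend only on $x_i$ and, as a function of this variable, equal $\alpha$ near $a$ and $\beta$ near $b>a$. Then*
$$f_i(\beta)-f_i(\alpha)=\lim_{t\to0}\frac1t\int_a^b(w-S_tw)\,dx_i. \tag{2.3}$$
2. *For every $u\in X$ and $T>0$,*
$$\lim_{n\to\infty}\ \sup_{0\le t\le T}\big\|S^{(n)}_tu-K^f_tu\big\|=0. \tag{2.4}$$

**Theorem 2.2** *A semigroup $S$ on $X$ equals $K^f$ for some continuous $f$ if and only if it satisfies (H1)–(H3) for some $\ell\geq0$ and $S^{(2)}=S$.*

When the speed of propagation is finite, neither periodicity nor scale invariance is needed. This gives a converse of Kruzhkov's theorem. It is the simplest of our results, and is the analogue of [17].

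**Theorem 2.3** *Let $S$ be a semigroup on $L^\infty(\mathbb R^d)$, with trajectories continuous in $L^1_{loc}$, satisfying (H2) and (H4). Assume that for every $R$ there is $c>0$ such that*

$$\int_{B(x,r)}|S_tu-S_tv|\le\int_{B(x,r+ct)}|u-v| \tag{2.5}$$

*for all $x,r,t$ and all $|u|,|v|\le R$. Then $S=K^f$ for a locally Lipschitz flux $f$.*

**Remark 2.1** *The order $o(t)$ in (H3) is sharp. The Poisson semigroup $\exp(-t\sqrt{-\Delta})$ satisfies (H1), (H2), (H4), $S^{(n)}=S$, and (H3) with $O(t)$ in place of $o(t)$. It violates (H3) for every $\ell$, so it is not an entropy semigroup. The heat semigroup shows that scale invariance cannot be dropped from Theorem 2.2.*

**Remark 2.2** *Suppose that the observations in the periodic version of (1.2) are produced by an unknown mechanism satisfying (H1)–(H4) at the scale $1/n$, that is, $u^{\rm obs}=S^{(n)}_Tu^0$. By Theorem 2.1, one and the same flux makes $J$ tend to zero for all $u^0$ and $T$. This flux can be measured by the one-dimensional experiments (2.3).*

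We first record some consequences of the hypotheses. The link between contraction and order is due to Crandall and Tartar [10].

**Lemma 2.1** *Let $S$ be a semigroup on $X$ or on $L^\infty(\mathbb T^d)$ satisfying (H1) and (H4). Then $S_t$ preserves constant upper and lower bounds, mean values and order. Moreover,*

$$\langle(S_tu-S_tv)^+\rangle\le\langle(u-v)^+\rangle, \tag{2.6}$$

$$\langle\min(S_tu_0,\dots,S_tu_d)\rangle\ge\langle\min(u_0,\dots,u_d)\rangle. \tag{2.7}$$

*If (H2) also holds, $S_t$ preserves periods and does not increase $\|u(\cdot+y)-u\|$. For $d=1$, it does not increase the total variation over a period.*

**Proof.** If $\alpha\le u\le\beta$, then

$$\|S_tu-\alpha\|\le\langle u\rangle-\alpha,\qquad\|\beta-S_tu\|\le\beta-\langle u\rangle .$$

The right-hand sides add up to $\beta-\alpha$. Hence both inequalities are equalities, $\alpha\le S_tu\le\beta$, and $\langle S_tu\rangle=\langle u\rangle$. The identity $2z^+=|z|+z$ now gives (2.6), and therefore the preservation of order. Inequality (2.7) follows from $\min_jS_tu_j\ge S_t\min_ju_j$. The last assertions follow by applying (H1) to $u$ and its translates. ∎

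We shall repeatedly use the following property of Dini derivatives.

**(D)** If $F$ and $G$ are continuous and $F(t+h)-F(t)\le hG(t)+o(h)$ as $h\to0^+$, at every $t\in[t_1,t_2)$, then $F(t_2)-F(t_1)\le\int_{t_1}^{t_2}G$.

## 3 Existence of the flux

Throughout this section $d=1$ and $S$ satisfies (H1)–(H4) with $\ell\le10^{-3}$. The restriction on $\ell$ will be removed by rescaling. The mass lost by an interval is denoted by

$$\Phi_t(u;a,b)=\int_a^b(u-S_tu)\,dx .$$

We say that $u$ *stays in an interval $I$ at $a$ up to time $T$* if $S_tu\in I$ a.e. in $(a-\frac34,a+\frac34)$ for all $t\in[0,T]$.

**Theorem 3.1** *There is a continuous $f$ satisfying (2.3) and, for every $R>0$, a constant $C_R$ such that the following holds.*

*(a) For all $|u|\le R$, $a<b$ and $t\geq0$, we have $|\Phi_t(u;a,b)|\le C_R(1+t)$.*

*(b) Given $\alpha,\beta\in[-R,R]$ and $\varepsilon>0$, there is $\delta>0$ with the following property. If $|u|\le R$ and, up to time $T$, $u$ stays in $[\alpha-\delta,\alpha+\delta]$ at $a$ and in $[\beta-\delta,\beta+\delta]$ at $b>a$, then*

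$$\big|\Phi_T(u;a,b)-T(f(\beta)-f(\alpha))\big|\le\varepsilon T+4C_R .$$

The proof occupies the next three subsections.

### 3.1 An infinitesimal current

We write $A\simeq B$ when $A-B=o(h)$ as $h\to0^+$, all functions and points being fixed.

Let $u^x$ be the $4$-periodic function equal to $0$ in $(x-3,x-1)$ and to $u$ in $(x-1,x+1)$. We define

$$Z_h(u,x)=\Phi_h(u^x;x-2,x).$$

By (H2), $Z_h(u(\cdot+y),x)=Z_h(u,x+y)$. We do not claim that $Z_h/h$ converges, or even that it is bounded. Nevertheless, $Z_h$ obeys the rules of a current.

**Lemma 3.1** *Let $u,v\in X$ and $a<b$.*

*(i) If $u=v$ near $a$ and near $b$, then $\Phi_h(u;a,b)\simeq\Phi_h(v;a,b)$. In particular, $Z_h(u,x)\simeq Z_h(v,x)$ if $u=v$ near $x$.*

*(ii) $\Phi_h(u;a,b)\simeq Z_h(u,b)-Z_h(u,a)$.*

*(iii) If $u\ge v$ near $a$ and $u\le v$ near $b$, then*

$$\int_a^b\big[(S_hu-S_hv)^+-(u-v)^+\big]dx\le Z_h(u,a)-Z_h(v,a)+o(h).$$

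**Proof.** (i) Take a common period $L>b-a$. Let $w$ be the $L$-periodic function equal to $u$ in $(a,b)$ and to $v$ in $(b,a+L)$. Then $w=u$ near $[a,b]$ and $w=v$ near $[b,a+L]$. By (H3) and conservation of the mean,

$$\Phi_h(u;a,b)\simeq\Phi_h(w;a,b)=-\Phi_h(w;b,a+L)\simeq-\Phi_h(v;b,a+L)=\Phi_h(v;a,b).$$

(ii) We claim that

$$\Phi_h(w;c,x)\simeq Z_h(u,x)\quad\text{if } c\le x-1,\ \ w=0\text{ near }c,\ \ w=u\text{ near }x. \tag{3.1}$$

Choose $w'\in X$ equal to $u$ near $x$ and to zero near the segment joining $c$ and $x-2$. By (H3) and (H4), the mass that $w'$ loses on this segment is $o(h)$. Thus (i) gives

$$\Phi_h(w;c,x)\simeq\Phi_h(w';c,x)\simeq\Phi_h(w';x-2,x)\simeq Z_h(u,x).$$

Now take $w$ equal to $u$ near $[a,b]$ and to zero near $c=a-1$. Subtracting (3.1) at $x=a$ from (3.1) at $x=b$ proves (ii).

(iii) Take $\ell'$ slightly larger than $\ell$. Let $\tilde u,\tilde v$ equal $u,v$ in $(a-\ell',b+\ell')$ and vanish in the rest of a large period. Within that period, $\tilde u\ge\tilde v$ to the left of $a$ and $\tilde u\le\tilde v$ to the right of $b$. With $c=a-1$, inequality (2.6) therefore implies

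$$\int_c^a(S_h\tilde u-S_h\tilde v)+\int_a^b(S_h\tilde u-S_h\tilde v)^+\le\int_c^a(\tilde u-\tilde v)+\int_a^b(u-v)^+ .$$

We conclude by (H3) on $[a,b]$ and by (3.1). ∎

### 3.2 Gates

**Definition 3.1** *Let $I=[k_-,k_+]$ and $\tau>0$. A $1$-periodic function $p\in X$ is a gate for $(I,\tau)$ if, for all $t\in[0,\tau]$,*

$$S_tp\ge k_+\ \text{ a.e. in }\{|x|<\tfrac1{16}\},\qquad S_tp\le k_-\ \text{ a.e. in }\{|x-\tfrac12|<\tfrac1{16}\}.$$

A gate forces all solutions with values in $I$ to carry nearly the same current. We denote by $\operatorname{osc}p$ the essential oscillation of $p$.

**Lemma 3.2** *Let $p_1,p_2$ be gates for $(I_1,\tau)$ and $(I_2,\tau)$, and let $a<b$, $a'<b'$. Assume that, up to time $\tau$, $u$ stays in $I_1$ at $a$ and in $I_2$ at $b$, while $v$ stays in $I_1$ at $a'$ and in $I_2$ at $b'$. Then*

$$|\Phi_t(u;a,b)-\Phi_t(v;a',b')|\le\tfrac32(\operatorname{osc}p_1+\operatorname{osc}p_2),\qquad0\le t\le\tau .$$

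**Proof.** Write $u(t)=S_tu$, $v(t)=S_tv$ and $p(t)=S_tp_2$. Consider the continuous function

$$B_2(t)=\int_0^{1/2}\Big[\big(p(t,x)-u(t,b+x)\big)^++\big(v(t,b'+x)-p(t,x+\tfrac12)\big)^+-p(t,x)\Big]dx .$$

Fix $t<\tau$. In each of the first two terms, the difference is nonnegative near $x=0$ and nonpositive near $x=\frac12$. We apply Lemma 3.1(iii) to these terms and Lemma 3.1(ii) to the third. Up to $o(h)$, their increments between $t$ and $t+h$ are bounded above, respectively, by

$$Z_h(p(t),0)-Z_h(u(t),b),\qquad Z_h(v(t),b')-Z_h(p(t),\tfrac12),\qquad Z_h(p(t),\tfrac12)-Z_h(p(t),0).$$

The currents of the gate cancel in the sum, so that

$$B_2(t+h)-B_2(t)\le Z_h(v(t),b')-Z_h(u(t),b)+o(h).$$

Using $p_1$ at the points $a,a'$ and exchanging the roles of $u$ and $v$, we obtain a function $B_1$ with

$$B_1(t+h)-B_1(t)\le Z_h(u(t),a)-Z_h(v(t),a')+o(h).$$

Let $F(t)=\Phi_t(u;a,b)-\Phi_t(v;a',b')$. By Lemma 3.1(ii),

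$$F(t+h)-F(t)\simeq Z_h(u(t),b)-Z_h(u(t),a)-Z_h(v(t),b')+Z_h(v(t),a').$$

All currents cancel when the last three relations are added. By (D), $F+B_1+B_2$ is nonincreasing.

The interval $I_j$ lies between the essential bounds of $p_j$. Hence each of the three terms of $B_j$ ranges in an interval of length at most $\frac12\operatorname{osc}p_j$. Since $F(0)=0$, this gives the upper bound for $F$. The lower bound follows by symmetry. ∎

**Lemma 3.3** *(i) For every $R>0$ there is a gate for $([-R,R],\tau)$, for some $\tau>0$.*

*(ii) Let $k\in\mathbb R$ and $\varepsilon>0$. For all sufficiently small $\tau>0$ there is a gate for $([k-\varepsilon\tau,k+\varepsilon\tau],\tau)$ with oscillation $4\varepsilon\tau$.*

**Proof.** Let $\sigma$ be the $1$-periodic function equal to $1$ in $(-\frac18,\frac18)$, to $-1$ in $(\frac38,\frac58)$ and to $0$ in the rest of the period. By Lemma 8.1(a), every $1$-periodic $P$ with $TV(P)\le TV(\sigma)$ satisfies

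$$|P-\sigma|\le16\|P-\sigma\|\quad\text{a.e. in }\{|x|<\tfrac1{16}\}\cup\{|x-\tfrac12|<\tfrac1{16}\}. \tag{3.2}$$

Together with continuity in time, this shows that $(R+1)\sigma$ is a gate as required in (i).

For (ii), let $\delta=\varepsilon\tau\le\frac12$ and set

$$p=k+2\delta\sigma,\qquad P_t=\frac{S_tp-k}{2\delta}.$$

Then $|P_t|\le1$ and $TV(P_t)\le TV(\sigma)$. Below, $o(1)$ denotes a quantity that tends to zero with $\tau$, uniformly in $t\le\tau$.

Both $p$ and $k$ lie between $k-|\sigma|$ and $k+|\sigma|$. Consequently,

$$2\delta|P_t|\le S_t(k+|\sigma|)-S_t(k-|\sigma|).$$

The two data on the right do not depend on $\tau$. By (H3), $\int_C|P_t|=o(1)$ for each compact set $C$ at distance greater than $\ell$ from the support of $\sigma$. Hence, over one period,

$$\int_{\{\sigma=0\}}|P_t|\le4\ell+o(1). \tag{3.3}$$

For $1$-periodic $u$ we have

$$\Phi_t(u;-\tfrac14,\tfrac14)=\int_{-1/4}^{1/4}(u-S_tu)=\int_{1/4}^{3/4}(S_tu-u).$$

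By order preservation, this quantity does not decrease when $u$ is raised in $(-\frac14,\frac14)$ or lowered in $(\frac14,\frac34)$. Thus

$$\Phi_t(p;-\tfrac14,\tfrac14)\le\Phi_t(k+\sigma;-\tfrac14,\tfrac14)=o(t),$$

where the last step compares $k+\sigma$ with $k$ through Lemma 3.1(i). Dividing by $2\delta$, we obtain

$$\int_{-1/4}^{1/4}(\sigma-P_t)=\int_{1/4}^{3/4}(P_t-\sigma)\le o(1).$$

Since $P_t\le\sigma$ where $\sigma=1$ and $P_t\ge\sigma$ where $\sigma=-1$, it follows that

$$\int_{\{\sigma\ne0\}}|P_t-\sigma|\le\int_{\{\sigma=0\}}|P_t|+o(1).$$

With (3.3), this gives $\|P_t-\sigma\|\le8\ell+o(1)$. The right-hand side of (3.2) is then at most $128\ell+o(1)$, which is less than $\frac12$ for small $\tau$. Hence $p$ is the required gate. ∎

### 3.3 The flux function

**Proof (of Theorem 3.1).** We proceed in four steps.

*Step 1. Proof of (a).* Apply Lemma 3.2 with $v=0$ and with the gate of Lemma 3.3(i) at both ends. This bounds $\Phi_t(u;a,b)$ on a fixed time interval, uniformly in $|u|\le R$, $a$ and $b$. We iterate by means of

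$$\Phi_{t+s}(u;a,b)=\Phi_t(u;a,b)+\Phi_s(S_tu;a,b). \tag{3.4}$$

*Step 2. Comparison with a reference datum.* Let $\alpha,\beta\in[-R,R]$. Let $w_{\alpha\beta}$ be the $4$-periodic function equal to $\alpha$ in $(-2,0)$ and to $\beta$ in $(0,2)$, and set

$$\Gamma_{\alpha\beta}(t)=\Phi_t(w_{\alpha\beta};-1,1).$$

By (H3) and (H4), the integral of $|S_tw_{\alpha\beta}-w_{\alpha\beta}|$ over the intervals $\pm[\frac18,\frac14]$ and $\pm[\frac74,\frac{15}8]$ is $o(t)$. By Lemma 8.1(a), this difference is $o(t)$ uniformly in $\frac14<|x|<\frac74$.

Given $\varepsilon>0$, there is therefore $\tau_0\le1$ such that, for every $\tau<\tau_0$, the intervals

$$I_1=[\alpha-\varepsilon\tau,\alpha+\varepsilon\tau],\qquad I_2=[\beta-\varepsilon\tau,\beta+\varepsilon\tau]$$

have gates as in Lemma 3.3(ii), and $w_{\alpha\beta}$ stays in $I_1$ at $-1$ and in $I_2$ at $1$ up to time $\tau$.

Suppose that $|u|\le R$ and that $u$ stays in $I_1$ at $a$ and in $I_2$ at $b$ up to time $T$. Divide $[0,T]$ into steps of length $\tau$ and a shorter remainder. By Lemma 3.2, the mass lost during each full step differs from $\Gamma_{\alpha\beta}(\tau)$ by at most $12\varepsilon\tau$. By (a), both $\Gamma_{\alpha\beta}(\tau)$ and the mass lost during the remainder are bounded by $2C_R$ in absolute value. Hence (3.4) gives

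$$\Big|\Phi_T(u;a,b)-T\,\frac{\Gamma_{\alpha\beta}(\tau)}\tau\Big|\le12\varepsilon T+4C_R. \tag{3.5}$$

*Step 3. Existence of the limit.* Let $W=w_{\alpha\beta}(\cdot/L)$, with $L\geq 2$ an integer. Since $S_tW$ lies between $\alpha$ and $\beta$,

$$\int_{-2L}^{2L}|S_tW-W|=2|\Phi_t(W;0,2L)|\le2C_R(1+t).$$

Lemma 8.1(a) then yields

$$|S_tW-W|\le\frac{4C_R(1+t)}L\quad\text{for a.e. }x\text{ with } \tfrac L2<|x|<\tfrac{3L}2. \tag{3.6}$$

Fix $\tau,\tau'<\tau_0$ and $T$. For large $L$, estimate (3.5) applies to $W$ with $a=-L$ and $b=L$, both for $\tau$ and for $\tau'$. We subtract, divide by $T$ and let $T\to\infty$ to obtain

$$\Big|\frac{\Gamma_{\alpha\beta}(\tau)}\tau-\frac{\Gamma_{\alpha\beta}(\tau')}{\tau'}\Big|\le24\varepsilon .$$

So $\Gamma_{\alpha\beta}(\tau)/\tau$ has a finite limit as $\tau\to0$. We define

$$f(k)=\lim_{\tau\to0}\frac{\Gamma_{0k}(\tau)}{\tau} .$$

For a constant $k$ we have $Z_h(k,x)=\Gamma_{0k}(h)$. Lemma 3.1(i)–(ii) therefore gives (2.3). In particular $\Gamma_{\alpha\beta}(\tau)/\tau\to f(\beta)-f(\alpha)$. Statement (b) follows from (3.5), used with $\varepsilon/13$ and one sufficiently small $\tau$.

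*Step 4. Continuity.* Fix $\beta$ and $\varepsilon$, and let $R=|\beta|+1$. Let $\delta\le1$ be given by (b) for the pair $(0,\beta)$, and take $|\beta'-\beta|<\delta/2$. For any $T$ and for $L$ large, (3.6) shows that $w_{0\beta'}(\cdot/L)$ satisfies the hypothesis of (b) at $a=-L$, $b=L$ for both pairs $(0,\beta)$ and $(0,\beta')$. Letting $T\to\infty$ gives $|f(\beta')-f(\beta)|\le2\varepsilon$. ∎

## 4 From one to several space dimensions

We now show that $d$ families of plane waves determine the whole evolution. Neither locality nor translation invariance is assumed in this section.

**Theorem 4.1** *Let $f\in C(\mathbb R;\mathbb R^d)$, and let $\bar S$ be a semigroup on $L^\infty(\mathbb T^d)$ satisfying (H1). Assume that*

$$\bar S_t[g(x_i)]=(K^{f_i}_tg)(x_i)$$

*for all $t\ge0$, $g\in L^\infty(\mathbb T)$ and $i=1,\dots,d$. Then $\bar S=K^f$.*

The next lemma reduces the proof to the weak formulation. Its argument is the one used for monotone schemes in [9].

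**Lemma 4.1** *Let $f$ be continuous, and let $\bar S$ be a semigroup on $L^\infty(\mathbb T^d)$ satisfying (H1) and (H4). If*

$$\int\varphi\,(\bar S_tw-w)\,dx=\int_0^t\!\!\int f(\bar S_\lambda w)\cdot\nabla\varphi\,dx\,d\lambda \tag{4.1}$$

*for all $w$, $t$ and $\varphi\in C^1(\mathbb T^d)$, then $\bar S=K^f$.*

**Proof.** Order preservation gives $|\bar S_hw-k|\le\bar S_h(w\vee k)-\bar S_h(w\wedge k)$. For $\varphi\ge0$, (4.1) then implies

$$\int\varphi\big(|\bar S_hw-k|-|w-k|\big)\le h\int\big(f(w\vee k)-f(w\wedge k)\big)\cdot\nabla\varphi+o(h).$$

We apply this at each point $w=\bar S_tu^0$ of a trajectory and use (D). The result is Kruzhkov's entropy inequality, and uniqueness gives $\bar S_tu^0=K^f_tu^0$. ∎

We also need an elementary fact on Riemann–Stieltjes integrals over $[0,1]$.

**(RS)** If $\pi$ is monotone and $q$ is continuous, then $|\int_0^s\pi\,dq|\le4\|\pi\|_\infty\|q\|_\infty$. If uniformly bounded monotone functions $\pi^j$ converge to $\pi$ in $L^1$, and continuous functions $q^j$ converge uniformly to $q$, then $\int_0^s\pi^j\,dq^j\to\int_0^s\pi\,dq$ uniformly in $s$.

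The bound follows by integration by parts. It reduces the convergence statement to the case $q^j=q\in C^1$, which is immediate.

**Proof (of Theorem 4.1).** Constants are plane waves, so (H4) holds. It suffices to prove (4.1). After an affine change of the unknown, we may assume $0\le w\le1$ and $f(0)=0$.

*Step 1. Comparison with $d$ plane waves.* Take $r,\theta>0$ with $r+\theta<\frac12$. Let $g$ be the $1$-periodic function equal to $1$ for $|x|\le r$, equal to $0$ for $r+\theta\le|x|\le\frac12$, and affine in between. Set $g_i(t)=K^{f_i}_tg$.

Given nonnegative functions $\rho_i\in C^\infty(\mathbb T)$, define

$$\phi_i^t(x_i,k)=\int_{\mathbb T}\rho_i(y)\mathbf 1_{\{g_i(t,x_i-y)>k\}}\,dy,\qquad H_t(x,s)=\int_0^s\prod_{i=1}^d\phi_i^t(x_i,k)\,dk .$$

The $\phi_i^t$ are averages of the level-set functions of the kinetic formulation [18]. They are nonnegative and nonincreasing in $k$.

For nonnegative numbers, $\min(s,a_1,\dots,a_d)=\int_0^s\prod_i\mathbf 1_{\{a_i>k\}}\,dk$. We apply (2.7) to $w$ and the $d$ functions $g(x_i-y_i)$, and integrate against $\prod_i\rho_i(y_i)\,dy$. This gives

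$$\int H_h(x,\bar S_hw)\,dx\ge\int H_0(x,w)\,dx. \tag{4.2}$$

*Step 2. The plane waves do not dissipate at first order.* For $s\in[0,1]$, the entropy condition reads

$$\partial_t(g_i\wedge s)+\partial_xf_i(g_i\wedge s)=m_s\ge0 .$$

We have $m_1=0$. For $s<1$, let $E$ be the interval $\{g>s\}$. Conservation of mass gives

$$m_s\big((0,h)\times\mathbb T\big)=\int(g-s)^+-\int(g_i(h)-s)^+\le\int_E(g-g_i(h)).$$

Since $g=s$ at both ends of $E$, the equation for $g_i$ bounds the last integral by

$$2h\,\omega\Big(\sup_{t\le h}\|g_i(t)-g\|_\infty\Big),$$

where $\omega$ is the modulus of continuity of $f$ on $[0,1]$. By Lemma 8.1(b) and compactness of $\mathbb T$, $g_i(t)\to g$ uniformly as $t\to0$. Thus the mass of $m_s$ is $o(h)$, uniformly in $s$.

It follows that, uniformly in $(x_i,s)$,

$$q_i^h(x_i,s):=\frac1h\int_0^s(\phi_i^0-\phi_i^h)\,dk=\rho_i*\frac{g\wedge s-g_i(h)\wedge s}h\ \longrightarrow\ q_i(x_i,s):=\rho_i'*f_i(g\wedge s).$$

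*Step 3. Differentiation of (4.2).* Set $\pi_i^h=\prod_{j<i}\phi_j^h\prod_{j>i}\phi_j^0$. These functions are uniformly bounded and nonincreasing in $k$. For each $x$, they converge to $\pi_i^0$ in $L^1(0,1)$ as $h\to0$. By telescoping the product and using (RS),

$$\frac{H_0(x,s)-H_h(x,s)}h=\sum_i\int_0^s\pi_i^h\,d_kq_i^h\ \longrightarrow\ Q(x,s):=\sum_i\int_0^s\pi_i^0\,d_kq_i .$$

The convergence is bounded, and uniform in $s$ for each $x$. In particular $Q$ is bounded and continuous in $s$. Hence (4.2) implies

$$\int\big[H_0(x,\bar S_hw)-H_0(x,w)\big]dx\ge\int(H_0-H_h)(x,\bar S_hw)\,dx=h\int Q(x,w)\,dx+o(h).$$

This holds at every point of the trajectory of $w$. By (D),

$$\int\big[H_0(x,\bar S_tw)-H_0(x,w)\big]dx\ge\int_0^t\!\!\int Q(x,\bar S_\lambda w)\,dx\,d\lambda. \tag{4.3}$$

*Step 4. Conclusion.* Let $\psi_i=\rho_i*\mathbf 1_{(-r,r)}$ and $\psi(x)=\prod_i\psi_i(x_i)$. As $\theta\to0$, we have $\phi_i^0\to\psi_i$ uniformly for $0<k<1$, and $q_i\to f_i(s)\psi_i'$ uniformly. Thus $H_0\to s\psi$ and, by (RS), $Q\to f(s)\cdot\nabla\psi$, both boundedly.

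So (4.3) gives (4.1) for $\varphi=\psi$, with $\ge$ in place of equality. Dividing by $(2r)^d$ and letting $r\to0$, we get the same inequality for $\varphi=\prod_i\rho_i(x_i)$.

If $0\le\rho_i\le1$, then

$$1-\prod_i\rho_i=\sum_i(1-\rho_i)\prod_{j<i}\rho_j$$

is a sum of nonnegative products of the same kind. Both sides of (4.1) vanish for $\varphi=1$, so the inequality is an equality. These products span a dense subspace of $C^1(\mathbb T^d)$, and (4.1) follows. ∎

## 5 The hyperbolic limit

**Proof (of Theorem 2.1).** The argument has four steps.

*Step 1. Reductions.* The semigroup $S^{(m)}$ satisfies (H1)–(H4) with range $\ell/m$. Formula (2.3) and the semigroups $K^f$ are invariant under rescaling, and

$$S^{(n)}_tu=\big[S^{(mn)}_{t/m}(u(m\,\cdot))\big](\cdot/m).$$

Taking for $m$ a large multiple of the period of $u$, we may assume that $\ell\le10^{-3}$ and that $u\in L^\infty(\mathbb T^d)$.

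By (H2), $S_t$ maps functions of $x_i$ to functions of $x_i$. This restriction satisfies (H1)–(H4) in one dimension. Theorem 3.1 provides its flux $f_i$, which satisfies (2.3) and is determined by that formula up to a constant.

It remains to prove (2.4). We denote by $C_R$ the largest of the $d$ constants given by Theorem 3.1.

*Step 2. Compactness.* If $g$ depends on one coordinate and $|g|\le R$, Theorem 3.1(a) gives

$$\Big|\int_a^b(g-S^{(n)}_tg)\Big|\le C_R\Big(t+\frac1n\Big). \tag{5.1}$$

Let $w\in L^\infty(\mathbb T^d)$ with $|w|\le R$, and divide $\mathbb T^d$ into $N^d$ equal cubes. For one of them, $E=\prod_iE_i$, let $g_i$ equal $R$ for $x_i\in E_i$ and $-R$ otherwise. The function $\min(w,g_1,\dots,g_d)$ equals $w$ in $E$ and $-R$ outside. By (2.7), the maximum principle and (5.1),

$$\int_E(w-S^{(n)}_tw)\le\sum_i\|S^{(n)}_tg_i-g_i\|\le2dC_R\Big(t+\frac1n\Big).$$

The integrals on the left add up to zero over the cubes. The sum of their absolute values is thus at most $4dN^dC_R(t+1/n)$.

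Let $\omega_w(s)=\sup_{|y|_\infty\le s}\|w(\cdot+y)-w\|$. By Lemma 2.1, both $w$ and $S_t^{(n)}w$ are within $2^d\omega_w(1/N)$ of their averages over the cubes. Therefore

$$\|S^{(n)}_tw-w\|\le2^{d+1}\omega_w(1/N)+4dN^dC_R\Big(t+\frac1n\Big). \tag{5.2}$$

By (5.2) and (H1), the trajectories $t\mapsto S^{(n)}_tw$ are equicontinuous. By the Riesz–Kolmogorov theorem, their values lie in a compact subset of $L^1(\mathbb T^d)$. We apply the Arzelà–Ascoli theorem to a countable dense set of data and then use (H1). Every subsequence has a further subsequence along which

$$S_t^{(n)}w\to\bar S_tw\quad\text{for all }w\in L^\infty(\mathbb T^d),$$

locally uniformly in $t\ge0$. The limit $\bar S$ is a semigroup satisfying (H1), (H2) and (H4).

*Step 3. Identification on plane waves.* We work with functions of $x_i$ and omit the index. Let $w\in BV(\mathbb T)$ with $|w|\le R$, and let $a<b$ be continuity points of $w$. Given $\varepsilon>0$, take $\delta$ from Theorem 3.1(b) for $\alpha=w(a)$ and $\beta=w(b)$.

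By (5.2) and Lemma 8.1(b), there are $r,t_0>0$ such that, for $t\le t_0$ and all large $n$,

$$|S^{(n)}_tw-\alpha|\le\delta\ \text{ in }(a-r,a+r),\qquad|S^{(n)}_tw-\beta|\le\delta\ \text{ in }(b-r,b+r).$$

When $nr>1$, Theorem 3.1(b) applies to $w(\cdot/n)$ at the points $na$ and $nb$, with $T=nt$. Dividing by $n$ and passing to the limit, we get

$$\Big|\int_a^b(w-\bar S_tw)-t\big(f(w(b))-f(w(a))\big)\Big|\le\varepsilon t,\qquad t\le t_0 .$$

Hence

$$\lim_{t\to0}\frac1t\int_a^b(w-\bar S_tw)=f(w(b))-f(w(a)). \tag{5.3}$$

For fixed $a$, the quotient in (5.3) is a periodic function of $b$. It is bounded by $C_R$, in view of (5.1). Integration by parts and dominated convergence give

$$\lim_{t\to0}\frac1t\int\varphi\,(\bar S_tw-w)=\int f(w)\varphi',\qquad\varphi\in C^1(\mathbb T).$$

The trajectory of $w$ remains in $BV$, so this holds at each of its points. By (D), we obtain (4.1) for $w\in BV$, and then for all $w$ by density. Lemma 4.1 shows that $\bar S=K^{f_i}$ on functions of $x_i$.

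*Step 4. Conclusion.* Theorem 4.1 gives $\bar S=K^f$. The limit does not depend on the subsequence, which proves (2.4). ∎

## 6 Characterization of entropy semigroups

**Proof (of Theorem 2.2).** Assume (H1)–(H3) and $S^{(2)}=S$. By (H2), $S_tk$ is constant in space for each constant $k$. Scale invariance then gives $S_tk=S_{t/2^j}k$, which tends to $k$ as $j\to\infty$. So (H4) holds. Since $S^{(2^j)}=S$, Theorem 2.1 gives $S=K^f$.

Conversely, let $f$ be continuous. Then $K^f$ satisfies (H1) by (2.2). It is invariant under translations and dilations by uniqueness.

Suppose that $u=v$ in an open set $\Omega\supset C$. Take a nonnegative $\zeta\in C^1_c(\Omega)$ equal to one on $C$. By (2.2),

$$\int_C|K^f_tu-K^f_tv|\le\int_0^t\!\!\int|\nabla\zeta|\,\big|f(K^f_\lambda u)-f(K^f_\lambda v)\big|\,dx\,d\lambda .$$

The inner integral tends to zero with $\lambda$. Hence (H3) holds with $\ell=0$. ∎

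**Proof (of Theorem 2.3).** By (H2), $S$ maps $X$ into itself. Letting $r\to\infty$ in (2.5) gives (H1), and (H3) holds with $\ell=0$. Let $f$ be the flux given by Theorem 2.1.

Consider first functions of one coordinate, and omit the index. Let $w\in BV(\mathbb T)$ with $|w|\le R$, and let $a<b<a+1$ be continuity points of $w$. Let $w_h$ be obtained from $w$ by setting it equal to $w(a)$ and to $w(b)$ within distance $2ch$ of $a$ and of $b$, respectively. Then $\|w_h-w\|=o(h)$.

Let $\hat w\in L^\infty(\mathbb T)$ be a fixed function, bounded by $R$, equal to $w(a)$ near $a$ and to $w(b)$ near $b$. For small $h$, (2.5) turns each step in the proof of Lemma 3.1(i) into an equality for the pair $w_h,\hat w$. Therefore, by (2.3),

$$\Phi_h(w;a,b)=\Phi_h(\hat w;a,b)+o(h)=h\big(f(w(b))-f(w(a))\big)+o(h).$$

If instead we set $w$ equal to zero within distance $2ch$ of $a$ and $b$, and compare with the zero solution, the same argument gives $|\Phi_h(w;a,b)|\le16cRh$.

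Thus (5.3) holds for $S$ itself, with bounded quotients. As in section 5, $S=K^{f_i}$ on $1$-periodic functions of $x_i$. Theorem 4.1 gives $S=K^f$ on $L^\infty(\mathbb T^d)$. Every $S^{(m)}$ satisfies the same hypotheses and has the same flux, so $S=K^f$ on $X$.

For small $h$, the function $S_hw_{\alpha\beta}-w_{\alpha\beta}$ is bounded by $|\beta-\alpha|$ and vanishes for $2ch<|x|<1$. By (2.3),

$$|f_i(\beta)-f_i(\alpha)|\le4c|\beta-\alpha|,\qquad\alpha,\beta\in[-R,R].$$

So $f$ is locally Lipschitz, and both $S$ and $K^f$ have finite speed of propagation. Any bounded datum agrees with an element of $X$ on an arbitrarily large cube. Hence $S=K^f$ on $L^\infty(\mathbb R^d)$. ∎

## 7 Conclusions

For periodic data, contraction, homogeneity in space, locality and the stationarity of constants suffice to produce a continuous flux. This flux is measured by short one-dimensional experiments, and it governs all solutions at large scales, in any dimension and after the formation of shocks. Adding scale invariance gives exactly the class of entropy semigroups. These conditions can be stated in terms of the observed process, before any flux is fitted.

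The convergence in Theorem 2.1 is qualitative, as is hypothesis (H3). We have treated non-periodic data only under finite speed of propagation. It would be interesting to determine which interactions of infinite range still lead to (1.1). The Poisson semigroup shows that some restriction is necessary.

## 8 Appendix

The following lemma converts integral estimates into uniform ones. Here $TV$ denotes the total variation on a circle of any length.

**Lemma 8.1** *Let $v,w$ be functions of bounded variation on a circle, with $TV(v)\le TV(w)$.*

*(a) Assume that $w$ is constant on each interval of a finite partition. In each of these intervals, mark two disjoint subintervals of length $r$, and let $A$ be the union of all the marked intervals. Then, a.e. between the two marks of each interval,*

$$|v-w|\le\frac1r\int_A|v-w| .$$

*(b) If $w$ is continuous at $a$ and $\delta>0$, there are $r,\eta>0$, independent of $v$, such that $\|v-w\|_{L^1}\le\eta$ implies $|v-w(a)|\le\delta$ a.e. in $(a-r,a+r)$.*

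**Proof.** (a) In each marked interval, choose a continuity point of $v$ where $|v-w|$ does not exceed its mean over that interval. Call these points $x_j'<x_j''$ in the $j$-th interval of the partition. Let $e$ be the sum of the values of $|v-w|$ at all of them, so that $e\le r^{-1}\int_A|v-w|$.

If $x\in(x_i',x_i'')$ is a continuity point of $v$, then, with cyclic indices,

$$\begin{aligned}TV(v)&\ge\sum_j|v(x'_{j+1})-v(x_j'')|+|v(x)-v(x_i')|+|v(x_i'')-v(x)|\\&\ge TV(w)+2|v(x)-w(x)|-2e .\end{aligned}$$

Hence $|v(x)-w(x)|\le e$.

(b) Choose $r$ so that $U=[a-r,a+r]$ satisfies $|Dw|(U)<\delta/4$. The variation on the open set $U^c$ is lower semicontinuous in $L^1$. For small $\eta$ we therefore have $|Dv|(U^c)\ge|Dw|(U^c)-\delta/4$, and so $|Dv|(U)\le\delta/2$.

The mean of $v$ over $U$ differs from $w(a)$ by at most $\delta/4+\eta/(2r)$. It suffices to require also that $\eta\le r\delta/2$. ∎

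## References

[1] L. Alvarez, F. Guichard, P.-L. Lions and J.-M. Morel, Axioms and fundamental equations of image processing, *Arch. Rational Mech. Anal.* **123** (1993) 199–257.

[2] B. Andreianov, K. H. Karlsen and N. H. Risebro, A theory of $L^1$-dissipative solvers for scalar conservation laws with discontinuous flux, *Arch. Rational Mech. Anal.* **201** (2011) 27–86.

[3] Ph. Bénilan and S. N. Kruzhkov, Conservation laws with continuous flux functions, *NoDEA* **3** (1996) 395–419.

[4] S. Biton, Nonlinear monotone semigroups and viscosity solutions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **18** (2001) 383–402.

[5] A. Bressan, The unique limit of the Glimm scheme, *Arch. Rational Mech. Anal.* **130** (1995) 205–230.

[6] P. Cardaliaguet, A note on contractive semi-groups on a 1:1 junction for scalar conservation laws and Hamilton–Jacobi equations, arXiv:2411.12326 (2024).

[7] C. Castro and E. Zuazua, Flux identification for 1-d scalar conservation laws in the presence of shocks, *Math. Comp.* **80** (2011) 2025–2070.

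[8] S. Chatterjee and P. E. Souganidis, Convergence of deterministic growth models, *Arch. Rational Mech. Anal.* **245** (2022) 863–898.

[9] M. G. Crandall and A. Majda, Monotone difference approximations for scalar conservation laws, *Math. Comp.* **34** (1980) 1–21.

[10] M. G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, *Proc. Amer. Math. Soc.* **78** (1980) 385–390.

[11] Q. Du, Z. Huang and P. G. LeFloch, Nonlocal conservation laws. A new class of monotonicity-preserving models, *SIAM J. Numer. Anal.* **55** (2017) 2465–2489.

[12] E. B. Dynkin, *Markov Processes* (Springer, 1965).

[13] H. Holden, F. S. Priuli and N. H. Risebro, On an inverse problem for scalar conservation laws, *Inverse Problems* **30** (2014) 035015.

[14] F. James and M. Sepúlveda, Convergence results for the flux identification in a scalar conservation law, *SIAM J. Control Optim.* **37** (1999) 869–891.

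[15] H. Kang and K. Tanuma, Inverse problems for scalar conservation laws, *Inverse Problems* **21** (2005) 1047–1059.

[16] S. N. Kruzhkov, First order quasilinear equations in several independent variables, *Math. USSR Sb.* **10** (1970) 217–243.

[17] P.-L. Lions, Some properties of the viscosity semigroups for Hamilton–Jacobi equations, in *Nonlinear Differential Equations (Granada, 1984)*, Res. Notes in Math. 132 (Pitman, 1985) 43–63.

[18] P.-L. Lions, B. Perthame and E. Tadmor, A kinetic formulation of multidimensional scalar conservation laws and related equations, *J. Amer. Math. Soc.* **7** (1994) 169–191.

[19] E. Yu. Panov, On entropy solutions of scalar conservation laws with discontinuous flux, arXiv:2205.07971 (2022).

[20] B. K. Quinn, Solutions with shocks: an example of an $L_1$-contractive semigroup, *Comm. Pure Appl. Math.* **24** (1971) 125–132.

[21] F. Rezakhanlou, Hydrodynamic limit for attractive particle systems on $\mathbb Z^d$, *Comm. Math. Phys.* **140** (1991) 417–448.
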